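\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\oc}{\overline{c}}
\newcommand{\oG}{\overline{G}}

\begin{document}

\title{Optimal Abatement Schedules under a Rebound Constraint\\ and the Price of Irreversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entity draws on a carbon budget that follows a Brownian motion with drift, and earns a discounted profit until the budget is depleted. We solve this control problem when the emission rate may never exceed a given function of its record low, a drawdown-type problem left open by Albrecher and Muler. For every compact set of rates, continuous non-negative profit and continuous non-decreasing rebound rule, the value function solves a scalar first-order equation, and an index rule driven by the running minimum of the budget is optimal in the weak formulation. For affine profit and rebounds by at most a factor $a$, we give formulas for both free boundaries and prove that they are increasing. For $a=1$ the abatement curve is an arctangent, with the conjectured inflection at the drift wherever the curve is positive. We then determine the cost of the constraint. Over all parameters and all non-negative, non-decreasing concave profits, the worst-case fraction $\rho(a)$ of the unconstrained value that is retained equals $a/4$ for $1\le a\le 3/2$, and $1-\rho(a)$ has exact order $a^{-2/3}$. For affine profit, an extra budget of $\pi\sigma/\sqrt{2q}$ always compensates for the constraint, where $\sigma$ is the volatility and $q$ the discount rate. No smaller constant does.
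\end{abstract}

\section{Introduction}

A pathway to net-zero emissions is easier to communicate and to enforce if reductions, once made, are not taken back. Such a commitment has a cost when the remaining carbon budget is uncertain, since favorable news can no longer be exploited. Two questions follow. How should one abate when reductions can be reversed only in part? And how much can the commitment cost?

Albrecher and Zhu \cite{AZ} modeled the budget for avoidable emissions by a diffusion and found a barrier strategy to be optimal when the emission rate can be varied freely. This is a version of the dividend problem with bounded rates, see Asmussen and Taksar \cite{AT} and Thonhauser and Albrecher \cite{TA}. Albrecher and Muler \cite{AM} required the rate to be non-increasing. They characterized the value function as a viscosity solution, proved that threshold strategies are optimal for finitely many rates, and showed convergence as the grid is refined. They evaluated the efficiency loss in examples and conjectured that the limiting threshold curve has an inflection point where the rate equals the drift. They also proposed the problem in which the rate may rise again by a fixed percentage, and expected it to be very intricate.

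That expectation rests on experience with the mirror-image constraints for dividends. Ratcheting goes back to Dybvig \cite{Dy}. For dividends it was studied by Albrecher et al.\ \cite{AAM20,AAM22}, and Guan and Xu \cite{GX} constructed an optimal strategy in the Brownian model by PDE methods. Drawdown constraints were treated by Angoshtari et al.\ \cite{ABY} and Albrecher et al.\ \cite{AAM23}, the latter giving sufficient conditions for the optimality of two-curve strategies. Guan et al.\ \cite{GFX} obtained an optimal feedback strategy for rates bounded by the drift, in terms of two free boundaries that are not explicit.

In this paper we solve the proposed emission problem. The percentage is measured from the record low of the rate, as in a drawdown constraint, since otherwise repeated increases would remove the restriction. Our results are the following.
\begin{itemize}
\item For any compact set of rates, continuous non-negative profit and continuous non-decreasing rebound rule, each possible record low has an index, computed from a problem without path dependence. It is optimal to follow the best index at the running minimum of the budget (Theorem \ref{main}). No concavity is needed.
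\item For the affine profit of \cite{AM} and a percentage rule, the optimal strategy is described by two increasing curves, which we compute (Theorem \ref{two}). The case without rebounds gives a closed-form solution of the problem in \cite{AM} and settles its conjecture (Corollary \ref{arctan}).
\item For non-negative, non-decreasing concave profits, irreversible abatement retains at least one quarter of the unconstrained value. The guarantee is $a/4$ if rebounds by a factor $a\le3/2$ are allowed. These constants are sharp, and for large $a$ the worst loss has order $a^{-2/3}$ (Theorem \ref{price}). For affine profit we also find the sharp cost in units of budget (Theorem \ref{topup}).
\end{itemize}

The emission problem is more tractable than its dividend counterpart because the region in which the record stays unchanged extends to $x=\infty$. There, boundedness determines the solution of an autonomous equation up to translation. Translation is eliminated by taking the marginal value of the budget as the independent variable. This change of variable is a familiar device in unconstrained consumption problems, see Karatzas et al.\ \cite{KLSS}, and Hubalek and Schachermayer \cite{HS} analyzed the autonomous equation for dividends under power utility. What we add is a single-crossing property of the resulting curves, in the sense of monotone comparative statics (Topkis \cite{To}), which makes their upper envelope solve the path-dependent problem. The word index is used by analogy with Gittins \cite{Gi}.

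Section \ref{s2} sets up the model and defines the index. Section \ref{s3} solves the general problem and Section \ref{s4} treats the percentage rule. Section \ref{s5} is devoted to the efficiency loss. Section \ref{s6} gives an illustration and Section \ref{s7} concludes. The longer estimates are in the appendix.

\section{Model and basic results}\label{s2}

Let $S\subset[0,\infty)$ be a compact set of emission rates with $\oc=\max S$, and let $u:S\to[0,\infty)$ be a continuous profit function. Under an emission strategy $C$ the budget is
\[
X_t=x+\mu t+\sigma W_t-\int_0^tC_s\,ds,
\]
where $\mu\in\mathbb R$, $\sigma>0$ and $W$ is a standard Brownian motion. It is depleted at $\tau=\inf\{t\ge0:X_t\le0\}$.

A \emph{rebound rule} is a continuous non-decreasing function $h:S\to S$ with $h(m)\ge m$. Given a record low $m\in S$ inherited from the past, a strategy is \emph{admissible} if it is progressively measurable, takes values in $S$ and satisfies
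\begin{equation}\label{adm}
C_t\le h\Big(m\wedge\inf_{s\le t}C_s\Big)\qquad\text{for all }t\ge0 .
\end{equation}
For a discount rate $q>0$, the optimal value function is
\[
V(x,m)=\sup_C\ \E\int_0^\tau e^{-qt}u(C_t)\,dt .
\]
We use the weak formulation: the supremum also runs over the filtered probability space carrying $W$, which satisfies the usual conditions. In the setting of Section \ref{s4} the optimal strategy turns out to be adapted to $W$.

The problem of \cite{AM} has $h(m)=m$ and $u(c)=c+\Lambda$, where $\Lambda$ rewards an undepleted budget. The rule $h\equiv\oc$ gives the unconstrained problem, whose value we denote by $V_D(x)$.

Measure time in units of $1/q$, budget and value in units of $\ell=\sigma/\sqrt{2q}$, and $\mu$, $c$, $u$, $\Lambda$ in units of $q\ell$. Then
\[
q=1,\qquad\sigma^2=2,
\]
and we use these units unless stated otherwise. A constant rate $c$ has value $u(c)(1-e^{-\Phi(c)x})$, where $\Phi(c)>0$ is defined by
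\begin{equation}\label{Phi}
c=\mu-\Phi(c)+\frac1{\Phi(c)} .
\end{equation}
We have $\Phi'=-\Phi^2/(1+\Phi^2)=-\Phi/\sqrt{(c-\mu)^2+4}$ and $\Phi''>0$. We write $\phi=\Phi(0)$.

A \emph{menu} is a non-empty compact set $A\subset S$. For $p\ge0$ put
\[
H_A(p)=\max_{c\in A}\{u(c)+(\mu-c)p\},
\]
and let $c_A(p)$ be the smallest maximizer. Then $H_A$ is convex, $c_A$ is non-increasing, and $H_A'=\mu-c_A$ outside a countable set.

\begin{lemma}\label{index}
The equation
\begin{equation}\label{r}
p\,r'(p)=\mu-c_A(p)-r(p)+\frac1{r(p)},\qquad p>0,
\end{equation}
has exactly one positive, locally absolutely continuous solution $r_A$ that is bounded and bounded away from zero. Define the \emph{index} of $A$ by
\[
G_A(p)=H_A(p)-p\,r_A(p),\qquad G_A(0)=\max_Au .
\]
\begin{enumerate}
\item[(a)] $r_A$ is non-decreasing and $\Phi(\max A)\le r_A\le\Phi(\min A)$. If $c_A\le c_B$ on $(0,p)$, then $r_A\ge r_B$ on $(0,p]$. If $c_A\equiv c$ on $(0,p)$, then $r_A\equiv\Phi(c)$ on $(0,p]$.
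\item[(b)] $G_A'=-1/r_A$. Hence $G_A$ is convex and decreases strictly to $-\infty$. Also $G_{\{c\}}(p)=u(c)-p/\Phi(c)$.
\item[(c)] If $B\subset A$, then $G_B\le G_A$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Throughout the paper a dot denotes differentiation in $t=\log p$. By \eqref{Phi}, the interval $[\Phi(\max A),\Phi(\min A)]$ is forward invariant for \eqref{r}. If $r,\tilde r$ are positive solutions with inputs $c,\tilde c$, then $w=r-\tilde r$ satisfies
\begin{equation}\label{diff}
\dot w=\tilde c-c-\Big(1+\frac1{r\tilde r}\Big)w .
\end{equation}
Solutions started in the invariant interval at $t=-n$ therefore converge as $n\to\infty$, which gives existence. For bounded solutions on the whole line, \eqref{diff} yields
\begin{equation}\label{rep}
w(t)=\int_{-\infty}^t\exp\Big(-\int_s^t\Big(1+\frac1{r\tilde r}\Big)\Big)\,(\tilde c-c)(s)\,ds .
\end{equation}
This proves uniqueness and the comparison statements. Comparing $r_A$ with its shifts in $t$ shows that it is non-decreasing.

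Next, $G_A'=\mu-c_A-r_A-pr_A'=-1/r_A$, which gives (b). We can write this as $G_A'=-p/(H_A-G_A)$. If $B\subset A$, then $H_B\le H_A$, so $(G_B-G_A)'<0$ wherever $G_B>G_A$. Since $G_B(0)\le G_A(0)$, (c) follows.\hfill$\blacksquare$

\begin{remark}\normalfont
Suppose an entity may choose freely from $A$ forever. Then $G_A(p)$ is its value at the budget level where one more unit of budget is worth $p$, and $r_A(p)$ is $-V''/V'$ at that level. This will follow from Theorem \ref{main}.\hfill$\diamond$
\end{remark}

\section{The Hamilton-Jacobi-Bellman equation and the index rule}\label{s3}

While the record low equals $m$, the rate lies in the menu $S_m=S\cap[m,h(m)]$. We write $H_m,c_m,r_m,G_m$ for the objects attached to it. The Hamilton-Jacobi-Bellman equation of the problem is
\[
\max\{V_{xx}+H_m(V_x)-V,\ -V_m\}=0,\qquad V(0,m)=0 .
\]
We shall solve it by means of the envelope
\[
\oG_m(p)=\max_{j\in S,\ j\le m}G_j(p).
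\]
Let $j_m(p)$ be the smallest maximizer.

\begin{lemma}\label{cross}
The functions $H_m(p)$, $G_m(p)$ and $\oG_m(p)$ are jointly continuous in $(m,p)$. For $j<m$:
\begin{enumerate}
\item[(a)] $r_m\le r_j$, so $G_m-G_j$ is non-increasing;
\item[(b)] $G_j(p)\ge G_m(p)$ implies $H_j(p)\ge H_m(p)$.
\end{enumerate}
Moreover, $j_m$ is non-increasing in $p$, and for $j=j_m(p)$ we have
\begin{equation}\label{env}
\oG_j=\oG_m\ \text{ on }[p,\infty),\qquad \oG_j=G_j\ \text{ on }[0,p].
\end{equation}
\end{lemma}

\noindent\textit{Proof.} The projection of a point of $S_m$ onto $[j,h(j)]$ belongs to $S_j$. Hence the menus vary continuously, and $H$ is jointly continuous. By convexity in $p$, $m_n\to m$ implies $c_{m_n}\to c_m$ almost everywhere, so $r_{m_n}\to r_m$ by \eqref{rep}. As the $G_m$ are uniformly Lipschitz, $G$ and $\oG$ are jointly continuous.

Suppose $c_j(p)>c_m(p)$ for some $j<m$. Both rates then lie in $S_j\cap S_m$ and give the same value of $u(c)+(\mu-c)p$, which contradicts the minimality of $c_j(p)$. Thus $c_j\le c_m$, and (a) follows from Lemma \ref{index}. For (b), note that $H_j-H_m=G_j-G_m+p(r_j-r_m)$.

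Finally let $j=j_m(p)$. By (a), $G_j$ dominates every $G_i$ with $j<i\le m$ on $[p,\infty)$, and every $G_i$ with $i<j$ on $[0,p]$. This proves the remaining claims.\hfill$\blacksquare$

\begin{theorem}\label{main}
Let $S$, $u$ and $h$ be as in Section \ref{s2}. For each $m\in S$, the function $V(\cdot,m)$ is concave, and it is the unique non-decreasing $C^1$ solution of
\begin{equation}\label{ode}
V(x,m)=\max_{j\in S,\ j\le m}G_j\big(V_x(x,m)\big),\qquad V(0,m)=0 .
\end{equation}
The function $\kappa(y)=j_m(V_x(y,m))$ is non-decreasing. An optimal strategy is given, up to depletion, by
\begin{equation}\label{opt}
Y_t=\min_{s\le t}X_s,\qquad M_t=\kappa(Y_t),\qquad C_t=c_{M_t}\big(V_x(X_t,M_t)\big).
\end{equation}
\end{theorem}

Thus the entity keeps a floor $M_t$ under its rate, lowers it only when the budget reaches a new minimum, and in between chooses the best rate in $[M_t,h(M_t)]\cap S$.

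\medskip
\noindent\textit{Proof. Step 1: the candidate.} The function $\oG_m$ is convex and strictly decreasing, with slopes at most $-1/\phi$. Its inverse $P_m$, extended by zero to the right of $\oG_m(0)$, is therefore non-increasing and $\phi$-Lipschitz. It is jointly continuous, and non-decreasing in $m$. Equation \eqref{ode} is equivalent to $v'=P_m(v)$, $v(0)=0$, which has a unique solution $v(\cdot,m)$.

The functions $v$ and $v_x$ are bounded, non-negative and jointly continuous. Moreover, $v$ is concave in $x$ and non-decreasing in $m$, and $v_x$ is uniformly Lipschitz in $x$. So It\^o's formula applies to $v(\cdot,m)$, with the almost everywhere defined second derivative (see \cite[Section 3.7]{KS}). We claim that, outside a countable set of $x$,
\begin{equation}\label{super}
v_{xx}+H_m(v_x)-v\le0,\qquad\text{with equality where }\oG_m(v_x)=G_m(v_x).
\end{equation}
If $\oG_m(0)=0$, then $v=0$ and $H_m(0)=0$, so the claim is clear. Otherwise $p=v_x(x,m)$ is positive and strictly decreasing in $x$. Outside a countable set, $\oG_m$ is differentiable at $p$, and then $\oG_m'(p)=-1/r_j(p)$ for every maximizer $j$. Differentiating $v=\oG_m(p)$ gives
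\begin{equation}\label{vxx}
v_{xx}=-p\,r_j(p).
\end{equation}
The left side of \eqref{super} thus equals $-pr_j+H_m-G_j=H_m(p)-H_j(p)$. This is non-positive by Lemma \ref{cross}(b), and zero if $m$ is a maximizer.

\smallskip
\noindent\textit{Step 2: $V\le v$.} Let $C$ be admissible and put $M_t=m\wedge\inf_{s\le t}C_s$. This process is adapted and non-increasing, and $C_t\in S_{M_t}$. Let $M^n_t=M_{\lfloor nt\rfloor/n}$ and
\begin{equation}\label{Delta}
p^n_t=v_x(X_t,M^n_t),\qquad\Delta^n_t=\big(v-v_{xx}-(\mu-C_t)v_x\big)(X_t,M^n_t).
\end{equation}
Apply It\^o's formula to $e^{-t}v(X_t,M_t^n)$ between grid times. At grid times this process can only jump down. By \eqref{super},
\[
v(x,m)\ge\E\int_0^\tau e^{-t}\Delta^n_t\,dt\ge\E\int_0^\tau e^{-t}\big(H_{M^n_t}(p^n_t)-(\mu-C_t)p^n_t\big)\,dt .
\]
For all but countably many $t$ we have $M_t^n\to M_t$. For such $t$ the last bracket converges, boundedly, to a limit that is at least $u(C_t)$, because $C_t\in S_{M_t}$. Hence $V\le v$.

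\smallskip
\noindent\textit{Step 3: $V\ge v$.} We may assume $x>0$ and $\oG_m(0)>0$. Define \eqref{opt} with $v$ in place of $V$, and put $C_t=M_t=\kappa(0)$ after depletion. The function $\kappa$ is non-decreasing by Lemma \ref{cross}, and $c_j(p)$ is lower semicontinuous in $(j,p)$. So $C$ is a bounded progressively measurable functional of the path of $X$. By Girsanov's theorem the state equation has a weak solution, whose law on finite horizons is equivalent to that of $x+\sigma W$. Since $M$ is non-increasing and $C_t\in S_{M_t}$, the strategy satisfies \eqref{adm}.

By \eqref{env}, for each $y>0$:
\begin{enumerate}
\item[(i)] $v(\cdot,\kappa(y))=v(\cdot,m)$ on $[0,y]$;
\item[(ii)] $v(\cdot,\kappa(y))$ satisfies \eqref{super} with equality, for the menu $S_{\kappa(y)}$, on $(y,\infty)$.
\end{enumerate}
Let $y_i=x(1-i/n)$, and now let $M_t^n=\kappa(y_i)$ while $y_{i+1}<Y_t\le y_i$. By (i), $v(X_0,M_0^n)=v(x,m)$, and $v(X_t,M^n_t)$ does not jump when $M^n$ changes. With the notation \eqref{Delta}, It\^o's formula gives
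\[
v(x,m)=\E\int_0^\tau e^{-t}\Delta^n_t\,dt .
\]
For almost every $(t,\omega)$ with $t<\tau$, we have $X_t>Y_t$ and $\kappa$ is continuous at $Y_t$. Then $M_t^n\to M_t$, and by (ii), $\Delta_t^n=H_{M_t^n}(p_t^n)-(\mu-C_t)p_t^n$ for large $n$. This converges to $u(C_t)$ by the choice of $C_t$. By bounded convergence, $v(x,m)$ is the value of $C$.\hfill$\blacksquare$

\begin{remark}\label{unc}\normalfont
For $h\equiv\oc$, Lemma \ref{index}(c) gives $\oG_m=G_S$, so $V_D=G_S(V_D')$. For $h(m)=m$ we get
\[
\oG_m(p)=\max_{c\in S,\ c\le m}\{u(c)-p/\Phi(c)\}.
\]
The rates used under irreversible abatement therefore lie on the upper concave hull of the points $(1/\Phi(c),u(c))$, and the other rates are skipped. This includes the finite sets of \cite{AM}.\hfill$\diamond$
\end{remark}

\section{Optimal strategies under a percentage rule}\label{s4}

In this section
\[
S=[0,\oc],\qquad u(c)=c+\Lambda,\qquad h(m)=\min\{am,\oc\},
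\]
with $\oc>0$, $\Lambda\ge0$ and $a\ge1$. For $m\ge\oc/a$ the menus shrink as $m$ grows, so $V(x,m)=V(x,\oc/a)$ by Lemma \ref{index}(c). We may therefore take $m\le\oc/a$.

With $\alpha=\Phi(m)$ and $\beta=\Phi(am)$, define for $y\ge0$
\begin{align*}
p_m(y)&=\frac{(1+\alpha\beta)e^{\alpha y}+\alpha(\alpha-\beta)e^{-y/\alpha}}{1+\alpha^2},\\
f_m(y)&=m+\Lambda+(\mu-m)p_m(y)-p_m'(y).
\end{align*}
The function $p_m$ solves $p''=(\mu-m)p'+p$ with $p(0)=1$ and $p'(0)=\beta$, and it increases to infinity. Let $d(m)>0$ be the unique root of
\begin{equation}\label{d}
\int_0^{d}p_m(y)\big(p_m(y)-1\big)e^{-(\mu-m)y}\,dy=\frac{a\beta^3}{1+\beta^2}.
\end{equation}
It exists because the integrand is positive and grows like $e^{(\alpha+1/\alpha)y}$. Put $\xi(m)=p_m(d(m))>1$ and $\Gamma(m)=f_m(d(m))$. The two curves are
\begin{align}
z(m)&=\frac1\phi\log^+\frac{\phi\Lambda}{\xi(0)}+\int_0^m\frac{\Gamma'(j)}{\xi(j)}\,\mathbf 1_{\{\Gamma(j)>0\}}\,dj,\label{z}\\
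b(m)&=z(m)+\min\{y\ge0:\ y=d(m)\ \text{or}\ f_m(y)\le0\}.\notag
\end{align}

\begin{theorem}\label{two}
In the setting of this section the following hold on $[0,\oc/a]$.
\begin{enumerate}
\item[(a)] $\xi$ and $\Gamma$ are real analytic, with $\xi'<0<\Gamma'$. The curves $z$ and $b$ are continuous and non-decreasing, and each is strictly increasing where it is positive. Where $z>0$, we have $b=z+d>z$.
\item[(b)] It is optimal to use the floor $M_t=\min\big(\{m\}\cup\{j\le m:z(j)\ge Y_t\}\big)$ and the rate
\[
C_t=\begin{cases}M_t&\text{if }X_t\le b(M_t),\\ aM_t&\text{if }X_t>b(M_t).\end{cases}
\]
This strategy is adapted to the augmented filtration of $W$.
\item[(c)] We have $V(x,m)=\Lambda(1-e^{-\phi x})$ for $x\le z(0)$, and $V(z(j),m)=\Gamma(j)$ for all $j\le m$ with $\Gamma(j)\ge0$. Furthermore,
\[
V(x,m)=\begin{cases}f_m(b(m)-x)&\text{if }z(m)\le x<b(m),\\[2pt]
am+\Lambda-\big(am+\Lambda-f_m(0)^+\big)e^{-\beta(x-b(m))}&\text{if }x\ge b(m).\end{cases}
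\]
\item[(d)] For $m>0$, emissions are stopped for good at a positive budget level, that is $z(0)>0$, if and only if $\Lambda>\xi(0)/\phi$. Here $\xi(0)$ is the unique positive root of
\[
\xi^{1/\phi^2}(\xi-1-\phi^2)=(a-1)\phi^2 .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} We have $c_m(p)=am$ for $p<1$ and $c_m(p)=m$ for $p\ge1$. Hence $r_m=\beta$ and $G_m(p)=am+\Lambda-p/\beta$ for $p\le1$. For $p\ge1$, substitution in \eqref{r} shows that
\[
r_m(p_m(y))=p_m'(y)/p_m(y),\qquad G_m(p_m(y))=f_m(y).
\]

Let $g=\partial_mG_m(p)$, the derivative being taken at fixed $p$. For $p\le1$ we have $g=a\big(1-p/(1+\beta^2)\big)>0$. For $p\ge1$, differentiating $G_m'=-p/(H_m-G_m)$ in $m$ gives $g_p=(1-p-g)/(pr_m^2)$. Along $p=p_m(y)$ this becomes
\[
\frac d{dy}\Big(g\,p_m'\,e^{-(\mu-m)y}\Big)=-p_m(p_m-1)e^{-(\mu-m)y}.
\]
At $y=0$ the expression in brackets equals the right side of \eqref{d}. So $g$ has the sign of $\xi(m)-p$, and $g_p<0$ at $p=\xi(m)$.

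For $p\ge1$, differentiate \eqref{r} twice in $m$. The function $w=\partial_m^2r_m$ satisfies
\[
\dot w=-(1+r_m^{-2})w+2r_m^{-3}(\partial_mr_m)^2,\qquad w|_{p=1}=a^2\Phi''(am)>0 .
\]
Thus $w>0$. As $H_m(p)$ is affine in $m$, we get $g_m=-pw<0$. By the implicit function theorem, $\xi$ is analytic and $\xi'=-g_m/g_p<0$. Since $\Gamma(m)=G_m(\xi(m))$ and $g=0$ there, $\Gamma'=-\xi'/r_m(\xi)>0$. The sign of $g$ now identifies the unique maximizer:
\begin{equation}\label{jm}
j_m(p)=\begin{cases}m&\text{if }p\le\xi(m),\\ \xi^{-1}(p)&\text{if }\xi(m)\le p\le\xi(0),\\ 0&\text{if }p\ge\xi(0).\end{cases}
\end{equation}

Fix $m$. If $\Gamma(m)\le0$, then \eqref{ode} gives $V_x(\cdot,m)\le\xi(m)$, so $\kappa\equiv m$, in agreement with $z(m)=0$. Otherwise, for $j\le m$ with $\Gamma(j)\ge0$, let $\tilde z(j)$ be the point at which $V(\cdot,m)=\Gamma(j)$. By \eqref{ode} and \eqref{jm}, $V_x=\xi(j)$ at this point, so $\tilde z'=\Gamma'/\xi$. If $\Gamma(0)=\Lambda-\xi(0)/\phi\le0$, then $\tilde z$ starts from $0$ at the zero of $\Gamma$. If $\Gamma(0)>0$, then $V=G_0(V_x)$ on $[0,\tilde z(0)]$. There $V=\Lambda(1-e^{-\phi x})$, and so $\tilde z(0)=\phi^{-1}\log(\phi\Lambda/\xi(0))$. In both cases $\tilde z=z$.

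On $[z(m),\infty)$ we have $V=G_m(V_x)$ and $V_{xx}=-V_x\,r_m(V_x)$. Integration gives (c), and shows that $V_x(x,m)<1$ exactly for $x>b(m)$ when $x>0$. The strategy in (b) is therefore the strategy \eqref{opt}.

The curves are continuous, and the claims on $z$ are clear from \eqref{z}. If $b(m)>0$, then \eqref{vxx} gives
\[
b(m)=\int_1^{V_x(0,m)}\frac{dp}{p\,r_{j_m(p)}(p)} .
\]
The upper limit is non-decreasing in $m$. So is the integrand, by \eqref{jm} and Lemma \ref{cross}(a). At $p=1$ the integrand equals $1/\Phi(am)$, which is strictly increasing in $m$. This proves (a). For (d), evaluate \eqref{d} at $m=0$, where $p_0(y)=e^{\phi y}$.

It remains to show that the strategy is adapted to $W$. By the Yamada--Watanabe theorem \cite[Section 5.3]{KS}, it suffices to prove pathwise uniqueness. Suppose that two solutions agree up to a time $t<\tau$.
\begin{itemize}
\item If $X_t>Y_t$ or $Y_t>z(m)$, both floors stay equal and constant for a while. The drift is then a non-increasing function of $X$, so the squared distance between the solutions cannot increase.
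\item Otherwise $X_t=Y_t\le z(M_t)<b(M_t)$, and both solutions have $C=\kappa(Y)$ for a while. The function $\kappa$ is Lipschitz, since $z'$ is bounded away from zero where $z>0$. So Gronwall's lemma applies.
\end{itemize}
In both cases the solutions agree beyond $t$.\hfill$\blacksquare$

\medskip
For $a=1$ the strategy is non-increasing, continuous up to depletion and adapted to $W$. It thus solves the problem of \cite{AM}, and $z$ is the optimal threshold considered there.

\begin{corollary}\label{arctan}
Let $a=1$. In the original units, $z(c)>0$ if and only if $c+\Lambda>\sqrt{(c-\mu)^2+2q\sigma^2}$. On this interval, with left endpoint $c_0$,
\[
z(c)=z(c_0)+\frac{\sigma}{\sqrt{2q}}\Big(\arctan\frac{c-\mu}{\sigma\sqrt{2q}}-\arctan\frac{c_0-\mu}{\sigma\sqrt{2q}}\Big).
\]
Where it is positive, the threshold is thus strictly convex for $c<\mu$ and strictly concave for $c>\mu$. For $0<\mu<\oc$, the inflection point at $c=\mu$ conjectured in \cite{AM} lies in this interval exactly when $\mu+\Lambda>\sigma\sqrt{2q}$.
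\end{corollary}

\noindent\textit{Proof.} Here $\partial_cG_c(p)=1-p/(1+\Phi(c)^2)$. So $\xi=1+\Phi^2$ and $\Gamma(c)=c+\Lambda-\sqrt{(c-\mu)^2+4}$. Then $\Gamma'/\xi=2/((c-\mu)^2+4)$, and we integrate and rescale.\hfill$\blacksquare$

\section{The efficiency loss}\label{s5}

Let $S=[0,\oc]$ and $h(m)=\min\{am,\oc\}$. Write $V_a(x)=V(x,\oc)$ for the value of an entity that is free to choose its initial rate, and $\oG=\oG_{\oc}$. Define
\[
\rho(a)=\inf\frac{V_a(x)}{V_D(x)} .
\]
The infimum is over all $\mu\in\mathbb R$, all $\sigma,q,\oc,x>0$, and all continuous, concave, non-decreasing $u\ge0$ that are not identically zero.

\begin{theorem}\label{price}
We have
\[
\rho(a)=\frac a4\qquad\text{for }1\le a\le\frac32,
\]
and
\[
\frac1{32}\,a^{-2/3}\le1-\rho(a)\le7\,a^{-2/3}\qquad\text{for all }a\ge1 .
\]
Both upper bounds on $\rho$ already hold for the affine profits $u(c)=c+\Lambda$, $\Lambda\ge0$.
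\end{theorem}

The proof is in the appendix. The moderate losses seen in the examples of \cite{AM} are therefore not a general feature: with a small budget and a strong positive drift, irreversible abatement can cost almost $75\%$ of the value. It never costs more, and a permitted rebound of $50\%$ lowers the worst case to $62.5\%$. The next result measures the loss in tonnes of carbon.

\begin{theorem}\label{topup}
Let $u(c)=c+\Lambda$ with $\Lambda\ge0$. In the original units, for all $\mu\in\mathbb R$, $\oc>0$, $a\ge1$ and $x\ge0$,
\[
V_a\Big(x+\frac{\pi\sigma}{\sqrt{2q}}\Big)\ge V_D(x).
\]
For $a=1$ the constant $\pi$ cannot be replaced by a smaller one.
\end{theorem}

\noindent\textit{Proof.} As $V_a\ge V_1$, we may take $a=1$. Let $\beta=\Phi(\oc)$. For $p\le1$ we have $\oG=G_{\{\oc\}}=G_S$. For $p\ge1$, \eqref{r} and $r_S\le\phi$ give $(pr_S)'=\mu+1/r_S\ge\phi$, so
\begin{equation}\label{rlow}
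p\,r_S(p)\ge\beta+\phi(p-1).
\end{equation}
Consequently, for $p\ge1$,
\[
G_S(p)\le\Lambda+\mu-\beta-\frac{p-1}\phi,\qquad
\oG(p)=\Lambda+\mu-\min_{\beta\le s\le\phi}\Big(s+\frac{p-1}s\Big).
\]
Let $s$ be the point of $[\beta,\phi]$ nearest to $\sqrt{p-1}$. Each of $s-\beta$ and $(p-1)(1/s-1/\phi)$ is at most $\sqrt{p-1}$. Hence
\[
0\le G_S(p)-\oG(p)\le2\sqrt{p-1}.
\]

By \eqref{ode}, the budget needed to reach a value $v<\oc+\Lambda$ under the constraint is
\[
x_1(v)=\int_0^v\frac{dw}{\oG^{-1}(w)}=\int_0^v\int_0^\infty\mathbf 1_{\{\oG(p)\le w\}}\,\frac{dp}{p^2}\,dw .
\]
The same formula with $G_S$ gives the unconstrained budget $x_D(v)$. Writing $|\cdot|$ for Lebesgue measure,
\begin{equation}\label{area}
x_1(v)-x_D(v)=\int_1^\infty\big|[\oG(p),G_S(p)]\cap[0,v]\big|\,\frac{dp}{p^2}\le\int_1^\infty\frac{2\sqrt{p-1}}{p^2}\,dp=\pi .
\end{equation}

For sharpness take $\Lambda=0$, $\oc=2\mu$ and $v=\mu\to\infty$. Then $\beta=1/\phi\to0$. For fixed $p>1$, eventually $\oG(p)=\mu-2\sqrt{p-1}$. By \eqref{rlow},
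\[
0\le\mu-G_S(p)=\beta+\int_1^p\frac{ds}{r_S(s)}\le\frac1\phi+\frac p\phi\log\big(1+\phi^2(p-1)\big)\longrightarrow0 .
\]
Fatou's lemma in \eqref{area} shows that $x_1(v)-x_D(v)\to\pi$.\hfill$\blacksquare$

\section{Numerical illustration}\label{s6}

Consider the example $\mu=0$, $\sigma=1$, $q=0.1$, $\Lambda=1.5$, $\oc=2$ from \cite[Section 7]{AM}, in the original units. For $a=1$, Corollary \ref{arctan} gives
\[
z(c)\approx2.706+\sqrt5\,\arctan(\sqrt5\,c).
\]
With the budget $x=5$, the optimal initial rate is about $0.738$ and the value is about $13.75$. The unconstrained value reported in \cite{AM} is $14.22$.

For general $a$ and $\mu=0$, Theorem \ref{two}(d) gives $\xi(0)=1+\sqrt a$. Emissions are then stopped at a positive budget if and only if $\Lambda>(1+\sqrt a)\,\sigma\sqrt{q/2}$. In the example this happens at $z(0)\approx2.71$, $2.47$ and $1.80$ for $a=1$, $1.5$ and $4$. Permitting rebounds lowers the budget level at which net zero is reached, because a rate of zero forfeits the right to rebound.

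\section{Conclusion}\label{s7}

For a Brownian carbon budget, the abatement problem with a rebound constraint reduces to the first-order equation \eqref{ode}. This yields optimal strategies for general profits and rebound rules, formulas for the affine problem with a percentage rule, and sharp bounds on the cost of commitment. We have not determined the exact value of $\rho(a)$ for $a>3/2$, and the constants $1/32$ and $7$ are not optimized. The reduction relies on constant coefficients and continuous paths. Rebound constraints for budgets with jumps or state-dependent drift are not covered here.

\section{Appendix}

We prove Theorem \ref{price} in four parts.

\subsection*{Upper bounds on $\rho$}

By \eqref{ode}, $V_a'(0)$ and $V_D'(0)$ are the zeros of $\oG$ and $G_S$. Letting $x\downarrow0$ shows that $\rho(a)\le V_a'(0)/V_D'(0)$ in every model.

\smallskip
\noindent\textit{Proof that $\rho(a)\le a/4$.} Take $u(c)=c$ and $\oc=\mu\to\infty$. By Lemma \ref{index}, $G_j(p)\le aj-p/\Phi(j)$. By \eqref{Phi}, $j\Phi(j)=1+\mu\Phi(j)-\Phi(j)^2\le1+\mu^2/4$. Hence $V_a'(0)\le a(1+\mu^2/4)$.

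On the other hand, $r_S\ge\Phi(\mu)=1$, and $r_S(p)\ge\mu(1-1/p)$ for $p\ge1$ by \eqref{rlow}. For $p\ge2$ this gives $G_S(p)\ge\mu-2-(p+\log p)/\mu$. So $V_D'(0)\ge(1-o(1))\mu^2$.\hfill$\blacksquare$

\smallskip
\noindent\textit{Proof that $\rho(a)\le1-a^{-2/3}/32$.} Take $\mu=0$ and $u(c)=c+\sqrt3$, so that $\phi=1$. Let $G$ and $r$ belong to a menu $[j,k]$. Then $G(1)=\sqrt3-\Phi(k)>0$. For $p\ge1$ we have $G-\sqrt3=j(1-p)-pr$, and so
\[
\frac d{dp}\big(p^2-(G-\sqrt3)^2\big)=-\frac{2j(p-1)}r\le-2j(p-1).
\]
The zero $P$ of $G$ therefore satisfies
\[
P^2\le4-\Phi(k)^2-j(P-1)^2,
\]
with equality if $j=0$. In particular $V_D'(0)\to2$ as $\oc\to\infty$.

The number $P=V_a'(0)$ is the zero belonging to some menu $[j,k]$ with $k\le aj$. The menu $\{0\}$ shows that $P\ge\sqrt3$, so $(P-1)^2>1/2$. Also $\Phi(k)\ge1/(1+k)$. Distinguishing whether or not $j\ge a^{-2/3}/2$, we get
\[
P^2\le4-(1+aj)^{-2}-j/2\le4-a^{-2/3}/4 .
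\]
Thus $P/2\le1-a^{-2/3}/32$.\hfill$\blacksquare$

\subsection*{Lower bounds on $\rho$}

Extend $u$ by the constant $u(\oc)$ to the right of $\oc$. Enlarging $S$ then changes neither $V_a$ nor $V_D$: replacing $C$ by $C\wedge\oc$ preserves \eqref{adm} and the profit rate, and can only delay depletion. We may thus assume that $S$ contains all the rates used below.

\smallskip
\noindent\textit{Proof that $\rho(a)\ge a/4$ for $a\le3/2$.} Fix $x>0$ and an unconstrained strategy $C$. Put
\[
T=\E\int_0^\tau e^{-t}dt,\qquad R=\E\int_0^\tau e^{-t}C_t\,dt .
\]
By Jensen's inequality and concavity, the value of $C$ is at most
\[
T\,u(R/T)\le\frac{u(k)}k\max\{kT,R\}\qquad\text{for every }k>0 .
\]
A strategy with rates in $[0,k]$ and expected discounted emissions $R'$ has value at least $R'u(k)/k$. So it suffices to find $k>0$ and a strategy with rates in $[k/a,k]$ such that
\begin{equation}\label{goal}
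R'\ge\frac a4\max\{kT,R\}.
\end{equation}

Write $N=\phi^2$, $y=\phi x$, $T_0=1-e^{-y}$ and $\omega=N^{-2/(N+1)}$. We have
\begin{equation}\label{three}
T\le T_0,\qquad R\le x+\mu T,\qquad R\le N\omega\,e^{y/N}\,T_0/\phi .
\end{equation}
The first bound follows by comparison with $C\equiv0$, and the second from It\^o's formula for $e^{-t}X_t$. The third is a form of the classical barrier bound (cf.\ Shreve et al.\ \cite{SLG}). To see it, note that $\Psi(x)=(e^{x/\phi}-e^{-\phi x})/(\phi+1/\phi)$ solves $\Psi''+\mu\Psi'=\Psi$. The weighted arithmetic-geometric mean inequality gives $\Psi'\ge1/(N\omega)$. It\^o's formula then yields $R\le N\omega\Psi(x)$, and $\Psi(x)\le e^{y/N}T_0/\phi$.

Let $\hat T=T$ if $N<3$, and $\hat T=T_0$ if $N\ge3$. Since $\mu>0$ in the latter case, we always have $T\le\hat T\le T_0$ and $R\le x+\mu\hat T$.

In the first two cases below we choose $s\in\{1/2,3/4\}$ with $(1-s\hat T)^2\ge1-\hat T$, and define $\alpha$ by $1-e^{-\alpha x}=s\hat T$. Then $\alpha\le\phi/2$, so $k=\mu-\alpha+1/\alpha$ is positive. The constant rate $k$ has $R'=sk\hat T$. With $\lambda=\alpha x/\hat T=-\log(1-s\hat T)/\hat T$, which is increasing in $\hat T$, inequality \eqref{goal} follows from
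\begin{equation}\label{goal2}
sk\ge\tfrac38(\mu+\lambda/\alpha).
\end{equation}

\smallskip
\noindent\textit{Case 1: $\hat T\ge8/9$.} We may take $s=3/4$. Then $\lambda\le\log4<3/2$. Using $\alpha\le\phi/2$ and $\mu=\phi-1/\phi$,
\[
k-\tfrac12(\mu+\lambda/\alpha)=\frac\mu2-\alpha+\frac{1-\lambda/2}\alpha\ge\frac{3/2-\lambda}\phi>0,
\]
which is \eqref{goal2}.

\smallskip
\noindent\textit{Case 2: $\hat T<8/9$ and $N<3$.} Take $s=1/2$. Then $\lambda\le\frac98\log\frac95<\frac23$, and
\[
k-\tfrac34(\mu+\lambda/\alpha)\ge\frac\mu4-\alpha+\frac1{2\alpha}\ge\frac{3-N}{4\phi}>0,
\]
which again is \eqref{goal2}.

\smallskip
In the remaining cases $N\ge3$ and $y<\log9$. From now on put
\[
\alpha=\phi/2,\qquad n=\alpha^2=N/4,\qquad m=\phi/2+1/\phi .
\]
Then $\Phi(m)=\alpha$ and $\alpha m=n+\frac12$. We have
\begin{equation}\label{six}
\frac{1-e^{-\alpha x}}\alpha=\frac{T_0}\phi\cdot\frac2{1+e^{-y/2}}\ge\frac{T_0}\phi\,e^{y/6}.
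\end{equation}
Indeed, $\log\big(2/(1+e^{-y/2})\big)$ is concave, and the inequality holds at $y=0$ and at $y=\log9$.

\smallskip
\noindent\textit{Case 3: $3\le N\le16$.} Use the constant rate $k=m$, for which $R'=m(1-e^{-\alpha x})\ge kT_0/2$. By \eqref{three} and \eqref{six}, it remains to check that
\[
1+2/N\ge\tfrac32\,\omega\,e^{y/N-y/6}.
\]
As a function of $N$, $\omega$ first decreases and then increases. Its values at $3$, $6$ and $16$ show that $\omega<3/5$ on $[3,6]$ and $\omega<3/4$ on $[6,16]$. On $[3,6]$ the right side is at most $0.9\cdot9^{1/6}<4/3$. On $[6,16]$ it is at most $9/8$. In both ranges the inequality holds.

\smallskip
\noindent\textit{Case 4: $N>16$, that is $n>4$.} Let $k=am$, $\beta=\Phi(k)$ and $A=[m,k]$. Let $F$ be the maximal expected discounted emissions with rates in $A$, and let $P=F'(0)$. We apply Theorem \ref{main} with $S=A$, $h\equiv k$ and $u(c)=c$. It shows that $R'=F(x)$ is attained and that $F''=-r_A(F')F'\ge-\alpha F'$. By \eqref{six}, $R'\ge P\,T_0\,e^{y/6}/\phi$. In view of \eqref{three}, inequality \eqref{goal} follows from
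\begin{equation}\label{goal3}
P\ge\frac{a^2}2\,\alpha m\qquad\text{and}\qquad P\ge an\omega .
\end{equation}

By \eqref{Phi}, $\alpha(k-m)=\alpha(\alpha-\beta)\big(1+1/(\alpha\beta)\big)$. The left side is at most $n/2+1/4$. The right side would be at least $n/2+1$ if $\beta\le\alpha/2$. Hence $\beta>\alpha/2$.

Since $G_A(1)=\mu-\beta>0$, there is $b>0$ with $F'(b)=1$ and $F(b)=\mu-\beta$. On $[0,b]$ we have $F''+(\mu-m)F'-F+m=0$. There $F'+\alpha(F-m)$ is a multiple of $e^{x/\alpha}$, and $F'-(F-m)/\alpha$ is a multiple of $e^{-\alpha x}$. Comparing the values at $0$ and $b$ gives
\[
P=\alpha m+\alpha(\alpha-\beta)Q^{1/n},\qquad Q=e^{-\alpha b}=\frac{1+\alpha\beta}{nP+\alpha m}.
\]
In particular $P\le\alpha k\le\frac32(n+\frac12)$, so
\[
\frac1Q\le\frac{(n+\frac12)(3n+2)}{n+2}\le3n .
\]
It follows that
\[
P\ge\alpha m\big(1+(a-1)\chi\big),\qquad\chi=\frac{(3n)^{-1/n}}{1+2/n}.
\]
For $n\ge4$, $\chi$ is increasing in $n$ and exceeds $1/4$. Since $1+(a-1)/4\ge a^2/2$ on $[1,3/2]$, the first inequality in \eqref{goal3} holds.

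For the second we need $(1+\frac1{2n})(1+(a-1)\chi)\ge a\omega$. This is affine in $a$ and true at $a=1$. At $a=3/2$, since $2+\chi\ge3\chi^{1/3}$, it follows from
\begin{align*}
n\log\frac{(1+\frac1{2n})\chi^{1/3}}\omega&\ge\frac49-\frac{\log(3n)+2}3+\frac8{17}\log(4n)\\
&\ge\Big(\frac8{17}-\frac13\Big)\log16-\frac29>0 .
\end{align*}
This completes the last case.\hfill$\blacksquare$

\medskip
\noindent\textit{Proof that $\rho(a)\ge1-7a^{-2/3}$.} Put $\varepsilon=a^{-1/3}$. If $\varepsilon>1/3$, the claim follows from $\rho(a)\ge\rho(1)=1/4$. So let $\varepsilon\le1/3$, and set
\[
\rho_1=1-\tfrac94\varepsilon^2,\qquad\rho_2=1-\tfrac92\varepsilon^2,\qquad L=\sqrt{\mu^2+4}=\phi+1/\phi .
\]
We show that
\begin{equation}\label{sub}
\oG(\rho_1\rho_2p)\ge\rho_1\rho_2\,G_S(p)\qquad\text{whenever }p>0\text{ and }G_S(p)\ge0 .
\end{equation}
This says that $f=\rho_1\rho_2V_D$ satisfies $f'\le\oG^{-1}(f)$. Comparison with \eqref{ode} then gives $V_a\ge\rho_1\rho_2V_D\ge(1-7\varepsilon^2)V_D$.

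Fix such a $p$ and put
\[
m=\max\{c_S(p),\varepsilon^2L\},\qquad k=am\ge L/\varepsilon,\qquad A=[0,k],\qquad B=[m,k].
\]
By concavity of $u$, $c_A=c_S\wedge k$ and $c_B=c_A\vee m$. Since $\oG\ge G_B$, \eqref{sub} follows from the next two steps.

\smallskip
\noindent\textit{Step 1: $G_A(\rho_1p)\ge G_S(p)$.} If $c_S\le k$ on $(0,\infty)$, then $G_A=G_S$ and there is nothing to prove. Otherwise let $p_1=\sup\{s:c_S(s)>k\}\in(0,p]$. Then $r_A(p_1)=\Phi(k)$, and $c_A=c_S$ to the right of $p_1$. By \eqref{diff} and \eqref{r}, the function $w=r_A-r_S\ge0$ satisfies there
\[
\dot w\le-w/r_A^2,\qquad\dot r_A\le\mu^++1/r_A .
\]
Hence $wr_A/(1+\mu^+r_A)$ is non-increasing to the right of $p_1$, and it is at most $\Phi(k)^2$ at $p_1$. Using $\Phi(k)\le1/(k-L)$, we obtain at $p$
\[
wr_A\le\Phi(k)^2(1+\mu^+\phi)\le\Phi(k)^2L^2\le\frac{\varepsilon^2}{(1-\varepsilon)^2}\le1-\rho_1 .
\]
As $H_A(p)=H_S(p)$, convexity of $G_A$ gives
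\[
G_S(p)=G_A(p)+p\,w(p)\le G_A(p)+\frac{(1-\rho_1)p}{r_A(p)}\le G_A(\rho_1p).
\]

\smallskip
\noindent\textit{Step 2: with $\tilde p=\rho_1p$ and $g=G_A(\tilde p)\ge0$, we have $G_B(\rho_2\tilde p)\ge\rho_2g$.} Note that $G_A(0)=G_B(0)=u(k)$. If $c_S(\tilde p)\ge m$, then $G_A=G_B$ on $[0,\tilde p]$ and we are done. Otherwise $m=\varepsilon^2L$. Let $p_2=\sup\{s>0:c_S(s)\ge m\}\le\tilde p$, with $\sup\emptyset=0$. Then $G_A=G_B$ on $[0,p_2]$, and $c_B=m$ to the right of $p_2$.

Put $\lambda=\phi/\Phi(m)$. Since $-\Phi'(c)/\Phi(c)\le1/(L-c)$ on $[0,m]$, we have $\lambda\le1/(1-\varepsilon^2)$, and so $4(\lambda-1)\le1-\rho_2$.

We claim that $r_A\le\lambda r_B$. This is clear on $(0,p_2]$. To the right of $p_2$, at points where $w=r_A-\lambda r_B>0$, we use $r_B\le\Phi(m)$ and \eqref{Phi} to get
\[
\dot w\le-w+\mu-\lambda(\mu-m)+\frac{1/\lambda-\lambda}{\Phi(m)}=-w+\phi-\lambda\Phi(m)=-w .
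\]
As $w$ is bounded, it cannot be positive anywhere. Integrating $1/r_B\le\lambda/r_A$ from $p_2$ to $\tilde p$ yields
\begin{equation}\label{floor}
G_B(\tilde p)\ge g-(\lambda-1)\big(G_A(p_2)-g\big).
\end{equation}

Now let $c^*=\phi/2+1/\phi$, so that $m<c^*\le k$, $\mu\le2c^*$ and $\Phi(c^*)=\phi/2$. Let $\gamma$ be the right derivative of $u$ at $c^*$. Then $\gamma\le p_2$ and $c^*\gamma\le u(c^*)$. Therefore
\[
G_A(p_2)\le G_A(\gamma)\le H_A(\gamma)=u(c^*)+(\mu-c^*)\gamma\le2u(c^*).
\]
By Lemma \ref{index}(c), $g\ge G_{\{c^*\}}(\tilde p)=u(c^*)-2\tilde p/\phi$. Hence $G_A(p_2)-g\le g+4\tilde p/\phi$. Finally, $G_B'\le-1/\phi$ and \eqref{floor} give
\[
G_B(\rho_2\tilde p)\ge g-(\lambda-1)\Big(g+\frac{4\tilde p}\phi\Big)+\frac{(1-\rho_2)\tilde p}\phi\ge(2-\lambda)g\ge\rho_2g .
\]
This proves \eqref{sub} and completes the proof of Theorem \ref{price}.\hfill$\blacksquare$

\end{document}
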